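# An Elementary Proof of the Convergence Bound for the Randomized Hilbert-Schmidt Independence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Fourier features make the Hilbert-Schmidt independence criterion (HSIC) affordable on large samples. For normalized shift-invariant kernels, Pérez-Suay and Camps-Valls (2016) bounded the expected error in the product of the two kernel matrices by appealing to the matrix Bernstein inequality. We prove their bound, with its constants, from the variance of a sample mean and the Cauchy-Schwarz inequality. For $n$ examples and at least $D$ i.i.d. unbiased features of modulus at most one per kernel, the argument gives the smaller bound $n^2(D^{-1/2}+D^{-1})$, even in Frobenius norm. It also shows that the randomized criterion differs from the empirical HSIC by at most $D^{-1/2}+D^{-1}$ on average. An example shows that the order $n^2D^{-1/2}$ is optimal in the worst case.

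## 1 Introduction

Kernel methods can detect relations between random variables that correlation coefficients miss. A widely used instance is the Hilbert-Schmidt Independence Criterion (HSIC) (Gretton et al., 2005), whose empirical version is the normalized trace of a product $\mathbf K_x\mathbf K_y$ of two centered $n\times n$ kernel matrices. These matrices are expensive when $n$ is large. In (Zhang et al., 2016) and (Pérez-Suay and Camps-Valls, 2016) they were replaced by approximations $\hat{\mathbf K}_x$ and $\hat{\mathbf K}_y$ built from $D_x$ and $D_y$ random Fourier features (Rahimi and Recht, 2007). The second work calls the result the randomized HSIC (RHSIC). Its main theorem states that, for kernels and features bounded by one and $D=\min(D_x,D_y)$, the spectral norm error obeys

$$\mathbb E\|\hat{\mathbf K}_x\hat{\mathbf K}_y-\mathbf K_x\mathbf K_y\|\le\sqrt{\frac{3n^4\log n}{D}}+\frac{2n^2\log n}{D}.\tag{1}$$

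Bounds of this kind are usually derived from the matrix Bernstein inequality (Mackey et al., 2014; Tropp, 2015). In (Lopez-Paz et al., 2014) it gave the bound $\sqrt{3n^2\log n/D}+2n\log n/D$ for a single kernel matrix, together with an analysis of randomized canonical correlations on which the original argument for (1) is modeled. A high-probability bound for a single matrix followed in (Ghashami et al., 2015). A more elementary approach is to compute second moments in a Hilbert space, as in Maurey's empirical method (Pisier, 1981) and in randomized matrix multiplication (Drineas et al., 2006). The closest work to ours is (Sutherland and Schneider, 2015, Section 2.3), where the mean squared $L_2$ error of random Fourier features is computed for one kernel. Our single-matrix estimate is that known computation. What we add is the observation that it suffices for all of (1).

The Bernstein route to (1) has two drawbacks. First, it relies on a noncommutative concentration theorem. Second, that theorem requires independent summands, whereas those in the original argument all contain the same random factor $\hat{\mathbf K}_x$. One can instead apply the single-matrix bound to each factor in turn, but this yields twice the right-hand side of (1). This note avoids both drawbacks:

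- We give a *self-contained proof* of (1) for all $n$, $D_x$ and $D_y$, under the same boundedness assumption. It has one variance identity and one expansion of the product, and it uses no concentration inequality.

- The same lines give a *stronger bound*. The logarithms disappear, the Frobenius norm replaces the spectral norm, and the features of one variable need not be independent of those of the other.

Section 2 sets the notation and the assumptions. Section 3 describes the bound, Section 4 shows that its order is optimal, and Section 5 concludes. The theorem and its complete proof are in Appendix A, which needs only Section 2. Appendix B is a supplement on random-phase features, which are not bounded by one.

## 2 Randomized dependence estimation

The data $\mathbf X\in\mathbb R^{n\times d_x}$ and $\mathbf Y\in\mathbb R^{n\times d_y}$ are fixed, and expectations are taken over the random features. Logarithms are natural and $^*$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. By the Cauchy-Schwarz inequality,

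$$\|\mathbf A\|\le\|\mathbf A\|_F,\qquad \|\mathbf A\mathbf B\|_F\le\|\mathbf A\|_F\|\mathbf B\|_F,\qquad |\mathrm{Tr}(\mathbf A\mathbf B)|\le\|\mathbf A\|_F\|\mathbf B\|_F.\tag{2}$$

### 2.1 The empirical HSIC

Let $K_x$ and $K_y$ be real, continuous, positive definite, shift-invariant kernels, scaled to equal one on the diagonal. Let $\mathbf G_x$ and $\mathbf G_y$ be their Gram matrices on the data. With the orthogonal projection $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$, the centered kernel matrices are $\mathbf K_x=\mathbf H\mathbf G_x\mathbf H$ and $\mathbf K_y=\mathbf H\mathbf G_y\mathbf H$, and

$$\mathrm{HSIC}=\frac1{n^2}\mathrm{Tr}(\mathbf K_x\mathbf K_y).$$

### 2.2 The random feature approximation

By Bochner's theorem, $K_x(\mathbf x,\mathbf x')=\mathbb E\,e^{\mathrm i\mathbf w^\top(\mathbf x-\mathbf x')}$ for some random frequency $\mathbf w$. Independent copies $\mathbf w_1,\dots,\mathbf w_{D_x}$ define the feature vectors $\mathbf z_i=[e^{\mathrm i\mathbf w_i^\top\mathbf x_1},\dots,e^{\mathrm i\mathbf w_i^\top\mathbf x_n}]^\top$. These are i.i.d., they are *unbiased* in the sense that $\mathbb E[\mathbf z_i\mathbf z_i^*]=\mathbf G_x$, and their entries have modulus at most one. We allow any features with these three properties. The centered approximation is

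$$\hat{\mathbf K}_x=\frac1{D_x}\sum_{i=1}^{D_x}\hat{\mathbf K}_x^{(i)},\qquad \hat{\mathbf K}_x^{(i)}=(\mathbf H\mathbf z_i)(\mathbf H\mathbf z_i)^*,\tag{3}$$

and its terms satisfy

$$\mathbb E\,\hat{\mathbf K}_x^{(i)}=\mathbf K_x,\qquad \|\hat{\mathbf K}_x^{(i)}\|_F\le n,\tag{4}$$

because $\|\hat{\mathbf K}_x^{(i)}\|_F=\|\mathbf H\mathbf z_i\|^2\le\|\mathbf z_i\|^2\le n$. The matrix $\hat{\mathbf K}_y$ is built in the same way from $D_y$ features, and

$$\mathrm{RHSIC}=\frac1{n^2}\mathrm{Tr}(\hat{\mathbf K}_x\hat{\mathbf K}_y).$$

Using a cosine-sine pair for each frequency replaces $\hat{\mathbf K}_x^{(i)}$ by its real part. This preserves (4), so that variant is covered too.

## 3 The error of the randomized HSIC

### 3.1 Error in the product of kernel matrices

In the setting of Section 2, Appendix A shows that

$$\mathbb E\|\hat{\mathbf K}_x\hat{\mathbf K}_y-\mathbf K_x\mathbf K_y\|_F\le\frac{n^2}{\sqrt D}+\frac{n^2}{D}.\tag{5}$$

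For $n\ge2$, each term is smaller than the corresponding term of (1).

Passing to the Frobenius norm may look wasteful, since it can exceed the spectral norm by a factor $\sqrt n$. However, the summands in (3) have rank one, and for them the two norms coincide. The Frobenius norm is a sum of squares over entries, so ordinary scalar variances control it.

### 3.2 Error in the dependence measure

Combining (1) with $|\mathrm{Tr}\,\mathbf A|\le n\|\mathbf A\|$ gives a bound on the error of RHSIC that grows with $n$. The proof of (5) applies directly to the trace and gives, under the same assumptions,

$$\mathbb E\,|\mathrm{RHSIC}-\mathrm{HSIC}|\le\frac1{\sqrt D}+\frac1D.\tag{6}$$

A given absolute accuracy is therefore reached with a number of features that does not depend on the sample size. Sutherland and Schneider (2015) obtained a bound of this order for the squared maximum mean discrepancy.

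## 4 A two-cluster example

Let $n$ be even. Take scalar data with $x_a=y_a=0$ for half of the examples and $x_a=y_a=1$ for the others. Use Gaussian kernels of unit width, with all $D_x+D_y$ frequencies independent and standard normal. Let $\mathbf u$ have entries $n^{-1/2}$ on the first half and $-n^{-1/2}$ on the second. Then $\mathbf H\mathbf z_i=\frac{\sqrt n}{2}(1-e^{\mathrm iw_i})\mathbf u$, so

$$\hat{\mathbf K}_x=n\,\xi_x\mathbf u\mathbf u^\top,\qquad\hat{\mathbf K}_y=n\,\xi_y\mathbf u\mathbf u^\top,$$

where $\xi_x$ and $\xi_y$ are averages of $D_x$ and $D_y$ independent copies of $\sin^2(w/2)$. That variable has mean $\mu>0$ and standard deviation $s>0$. Jensen's inequality in $\xi_y$ gives

$$\mathbb E\|\hat{\mathbf K}_x\hat{\mathbf K}_y-\mathbf K_x\mathbf K_y\|=n^2\,\mathbb E|\xi_x\xi_y-\mu^2|\ge n^2\mu\,\mathbb E|\xi_x-\mu|.$$

The quantity $\sqrt{D_x}\,\mathbb E|\xi_x-\mu|$ is positive for every $D_x$. It tends to $s\sqrt{2/\pi}$ by the central limit theorem, since $\sqrt{D_x}(\xi_x-\mu)$ has constant second moment. By symmetry in $x$ and $y$, the expected error is at least $c\,n^2/\sqrt D$ for an absolute constant $c>0$. Hence the order of (5) cannot be improved in general, even in spectral norm.

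## 5 Conclusions

For i.i.d. unbiased features bounded by one, the convergence bound of Pérez-Suay and Camps-Valls follows from a second-moment computation, which also gives the optimal worst-case order. Matrix concentration remains useful for finer spectral bounds that exploit $\|\mathbf K\|\ll n$ (Tropp, 2015, Section 6.5), but (1) does not need it.

## A Convergence bounds from second moments

We first recall the variance of a sample mean. If $\mathbf A_1,\dots,\mathbf A_m$ are i.i.d. bounded random matrices with mean $\mathbf A$, then

$$\mathbb E\Big\|\frac1m\sum_{i=1}^m\mathbf A_i-\mathbf A\Big\|_F^2=\frac{\mathbb E\|\mathbf A_1\|_F^2-\|\mathbf A\|_F^2}{m}.\tag{7}$$

This is the scalar formula $\mathrm{Var}(\frac1m\sum_i a_i)=\frac1m(\mathbb E|a_1|^2-|\mathbb Ea_1|^2)$, summed over the entries.

**Theorem.** *Let $\mathbf K_x$, $\mathbf K_y$ be the centered kernel matrices of $n\ge1$ fixed examples. Let $\hat{\mathbf K}_x$, $\hat{\mathbf K}_y$ be their approximations (3), built respectively from $D_x$ and $D_y$ i.i.d. unbiased features of modulus at most one. The two sets of features may depend on each other. Then, with $D=\min(D_x,D_y)$,*

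$$\mathbb E\|\hat{\mathbf K}_x\hat{\mathbf K}_y-\mathbf K_x\mathbf K_y\|_F\le\frac{n^2}{\sqrt D}+\frac{n^2}{D}.$$

*Moreover, (1) and (6) hold.*

*Proof.* Put $\mathbf E_x=\hat{\mathbf K}_x-\mathbf K_x$, $k_x=\|\mathbf K_x\|_F$ and $e_x=(\mathbb E\|\mathbf E_x\|_F^2)^{1/2}$, and likewise for $y$. By (7), (4) and $D\le D_x,D_y$,

$$k_x^2+De_x^2\le n^2,\qquad k_y^2+De_y^2\le n^2.\tag{8}$$

Now expand

$$\hat{\mathbf K}_x\hat{\mathbf K}_y-\mathbf K_x\mathbf K_y=\mathbf K_x\mathbf E_y+\mathbf E_x\mathbf K_y+\mathbf E_x\mathbf E_y.$$

The triangle inequality, (2), and the Cauchy-Schwarz inequality for expectations give

$$\mathbb E\|\hat{\mathbf K}_x\hat{\mathbf K}_y-\mathbf K_x\mathbf K_y\|_F\le(k_xe_y+e_xk_y)+e_xe_y.\tag{9}$$

By (8), the plane vectors $(k_x,\sqrt D\,e_x)$ and $(\sqrt D\,e_y,k_y)$ have length at most $n$. Their inner product $\sqrt D\,(k_xe_y+e_xk_y)$ is therefore at most $n^2$. Also by (8), $e_xe_y\le n^2/D$. This proves the displayed bound.

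For $n\ge2$, (1) follows because $\|\cdot\|\le\|\cdot\|_F$ and $\log n>1/2$. For $n=1$ we have $\mathbf H=0$, and both sides of (1) vanish. Finally, by (2), inequality (9) also holds with $|\mathrm{Tr}(\cdot)|$ in place of $\|\cdot\|_F$ on its left side. Dividing by $n^2$ gives (6). □

The theorem also holds without centering. Indeed, (4) remains true with $\mathbf I$ in place of $\mathbf H$. For $n=1$, the conditions $|z_i|\le1$ and $\mathbb E|z_i|^2=1$ make the approximations exact.

## B Features with a random phase

The unbiased features with entries $z_a=\sqrt2\cos(\mathbf w^\top\mathbf x_a+b)$, where $b$ is uniform on $[0,2\pi]$ and independent of $\mathbf w$, fall outside the boundedness assumption behind (1). For centered matrices, (1) holds for them as well.

Since $\mathbb Ez_a^4=3/2$, we have $\mathbb E\|\mathbf H\mathbf z\|^4\le n\sum_a\mathbb Ez_a^4=\frac32n^2$. Thus (8), and hence (5), hold with $\frac32n^2$ in place of $n^2$. This implies (1) for $n\ge3$, where $\log n>1$. The case $n=1$ is trivial as before.

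For $n=2$, one term of (3) equals $\zeta\mathbf H$, where $\|\mathbf H\|_F=1$ and

$$\zeta=4t\sin^2\!\big(b+\tfrac12\mathbf w^\top(\mathbf x_1+\mathbf x_2)\big),\qquad t=\sin^2\!\big(\tfrac12\mathbf w^\top(\mathbf x_1-\mathbf x_2)\big).$$

Hence $k_x=2\mathbb Et\le2$ and $\mathbb E\zeta^2=6\mathbb Et^2\le3k_x$. By (7), $De_x^2\le k_x(3-k_x)\le9/4$, and likewise for $y$. Put $p=k_xk_y\le4$. From $(2-k_x)(2-k_y)\ge0$ we get $k_x+k_y\le2+p/2$, so

$$D(k_xe_y+e_xk_y)^2\le2D(k_x^2e_y^2+e_x^2k_y^2)\le2p\,\big(3(k_x+k_y)-2p\big)\le p(12-p)\le32.$$

Since $32<48\log2$ and $De_xe_y\le9/4<8\log2$, inequality (9) gives (1).
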